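\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ppoly}{\mathrm{P}/\mathit{poly}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\bits}{\{0,1\}}

\title{Are All Near-Optimal Models Alike?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fortnow showed that an efficient next-token model that fits the output of a pseudorandom generator as well as the uniform distribution does is close to uniform in KL divergence. He asked what happens for other data.

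We remove the assumption on the data. For every distribution $D$, every size $s$ and every $R=O(\log n)$, there is a single model $W$ of polynomially larger size such that all models $\mu$ of size $s$ satisfy
\[
\min\{\KL(W\|\mu),R\}\leq\KL(D\|\mu)-\KL(D\|W)+1/\poly(n).
\]
So $W$ does for $D$ what the uniform distribution does for a generator. It follows that near-optimal models generate nearly the same distribution on whole strings, and that this distribution is close to one given by next-bit pseudoentropy witnesses. This answers Fortnow's question.

We also find the limits of the theorem. If exponentially secure generators exist, the range $O(\log n)$ cannot be enlarged. For general $R$ the size of $W$ grows as $2^R$. In the version with prompts, this improves to $2^{\sigma R}$ if and only if satisfiability of $k$-input circuits can be decided in size $2^{\sigma k}$, both up to polynomial factors.
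\end{abstract}

\section{Introduction}

\begin{quote}
Happy families are all alike; every unhappy family is unhappy in its own way.

\hfill -- Leo Tolstoy, \emph{Anna Karenina}\footnote{Bansal, Nakkiran and Barak~\cite{BNB21} applied this line to the internal representations of neural nets.}
\end{quote}

Suppose two language models predict the same data about as well as any efficient model can. Now let each of them write on its own. Must they write the same kinds of things?

If both are statistically close to the data, the answer is clearly yes. But complex data can be far from every efficient model. A model that writes on its own then soon reaches prefixes that never occur in the data, and its loss does not depend on what it does there.

Lance Fortnow~\cite{For26} settled one such case. If $D$ is the output of a cryptographic pseudorandom generator, $U$ is uniform, and an efficient model $\mu$ has $\KL(D\|\mu)\leq\KL(D\|U)$, then $\KL(U\|\mu)$ is negligible. He left open what good models of other distributions look like, and in particular whether they are all close to the distribution defined by the witnesses to next-bit pseudoentropy~\cite[Section 8.1]{For26}. We prove a theorem of the same form for every distribution.

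In Section~\ref{poolsec}, we show how a next-bit predictor can look ahead to compute a smoothed geometric mean of other models.

In Section~\ref{mainsec}, we prove our main result, Theorem~\ref{mainthm}. Let $D$ be any distribution on $\bits^n$, sampleable or not. There is a model $W$ of size $2^Rs\cdot\poly(nm/\epsilon)$ such that every model $\mu$ of size $s$ and precision $m$ satisfies
\[
\min\{\KL(W\|\mu),R\}\leq\KL(D\|\mu)-\KL(D\|W)+\epsilon.
\]
The model $W$ does not depend on $\mu$, and the excess loss appears with coefficient one. A model that is a hundredth of a bit from optimal is within about a hundredth of a bit of $W$, however long the strings are and however far $D$ is from both. The same $W$ fools all tests of size $s$, up to an error governed by how fast the best loss falls with size. We obtain this from a more general theorem that allows prompts.

In Section~\ref{witsec}, we answer Fortnow's question. Every efficient model whose loss is within $r$ bits of the best polynomially larger model is at statistical distance about $\sqrt r$ or less from one fixed distribution of pseudoentropy witnesses. This needs no bound on max-entropy. We also recover Fortnow's theorem and prove its converse.

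In Section~\ref{limitsec}, we show that the two qualifications in the main theorem are needed. Assuming one-way functions, two slightly larger models can both match the best model of a given size and have almost no overlap. So optimality has to be measured with some room to grow. The cap $R$ is needed too, and with prompts the cost of raising it is exactly the cost of circuit satisfiability.

\section{Previous Work}

We use Fortnow's framework~\cite{For26}, in which a trained model is a nonuniform circuit that computes next-bit probabilities. Like him, we study what good models look like and leave aside how to find them.

\subsection{How Our Theorem Differs from the Pseudorandom Case}

Fortnow's proof uses $\log 1/\mu(x)$ as a distinguisher to move the loss of $\mu$ from $D$ to $U$. It works equally well for any computable distribution that is indistinguishable from $D$, but such a distribution has to be supplied. By Theorem~\ref{equivthm}, one exists only when a single polynomial-size model is optimal against all the others. Our theorem constructs its reference distribution, and it applies even when each increase in size lowers the loss.

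\subsection{How Our Theorem Differs from Next-Token Agreement}

Eric Eaton, Surbhi Goel, Marcel Hussing, Michael Kearns, Aaron Roth, Sikata Sengupta and Jessica Sorrell~\cite{EGH26} bound the disagreement of two predictors by the gain from enlarging the model class, using the average of the two as an anchor. Our Corollary~\ref{agreecor} has the same flavor. They compare predictions on inputs drawn from the data. We compare the distributions that models generate, which depend on prefixes outside the data.

David Alvarez-Melis, Vikas Garg and Adam Kalai~\cite{AGK22} turn a next-token distinguisher into a lower loss, and Xinyuan Cao and Santosh Vempala~\cite{CV25} do so for distinguishers that see a window of tokens. Combined with a hybrid argument and Fortnow's proof, this approach would give agreement for models extremely close to optimal. The direct combination loses factors polynomial in $n$ and says nothing at constant excess loss. Our inequality loses no factor and holds up to logarithmic excess loss.

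Salil Vadhan and Colin Jia Zheng~\cite{VZ12} characterize conditional pseudoentropy by hardness in KL divergence. Lunjia Hu and Vadhan~\cite{HV25} find one simulator that serves many notions of entropy at once. These results concern one symbol from a small alphabet, given a real prefix.

\subsection{Other Related Work}

Noam Mazor, Andrew Morgan and Rafael Pass~\cite{MMP26} characterize the best efficient loss by monotone compression. Gal Arnon and coauthors~\cite{ABL26} characterize the distributions that can be sampled sequentially with small KL error. Marc Finzi and coauthors~\cite{FQJ26} study the description length of the best time-bounded model. Our subject is the distance between good models. Our counterexample starts from the distribution $(G(u),u)$ used in~\cite{MMP26}, and our use of satisfiability against next-token models follows Chu-Cheng Lin and coauthors~\cite{LJL21}.

The proof of the main theorem draws on several known ideas. Imre Csisz\'ar and Franti\v{s}ek Mat\'u\v{s}~\cite{CM03} prove a Pythagorean inequality for families closed under normalized geometric means, and Tom Heskes~\cite{Hes98} analyzes the loss of such means. Putting tests in the exponent is the usual maximum entropy duality~\cite{DPS07}. We thin a mixture by sampling as in~\cite{LY94} and fix coins as in~\cite{Adl78}. Reweighting a language model by looking ahead appears in~\cite{BCK20}, and Monte Carlo methods for products of language models appear in~\cite{CLK26}.

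The obstacle is that efficient next-bit predictors need not be closed under normalized geometric means. We add a small constant to the normalizer, which makes the mean computable, and then work out exactly what that constant does to the Pythagorean inequality.

\section{Preliminaries}

Logarithms are base 2. We write $\alpha=2^{\pm\gamma}\beta$ to mean $2^{-\gamma}\beta\leq\alpha\leq2^{\gamma}\beta$. The size of a circuit counts its inputs, outputs and binary gates, and negations are free. A \emph{test} is a circuit $T$ with one output bit, and $D(T)=\Pr_{x\sim D}[T(x)=1]$.

\subsection{Models}

A \emph{model} on $\bits^n$ with precision $m$ is a circuit that maps each prefix in $\bits^{<n}$ to a multiple of $2^{-m}$ strictly between $0$ and $1$, the probability that the next bit is $1$. We identify a model with the distribution $\mu$ it generates, so $\mu(x)\geq2^{-nm}$. Let $\Pred_{s,m}$ be the set of models of size at most $s$ and precision at most $m$. We always take $s$ large enough that $\Pred_{s,m}$ contains the uniform distribution $U$.

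Fortnow states his theorem for $\Ppoly$-computable distributions with polynomially-bounded max-entropy. These have conditional probabilities computable by polynomial-size circuits and satisfy $\mu(x)\geq2^{-d}$ for some $d=\poly(n)$. Their conditional probabilities are then at least $2^{-d}$, and rounding to $d+2n$ bits changes each $\mu(x)$ by a factor $1\pm O(2^{-n})$. So up to negligible error they are the polynomial-size families of models.

Fix a distribution $D$ on $\bits^n$. The \emph{loss} of $\mu$ is
\[
L(\mu)=\Ex_{x\sim D}[\log1/\mu(x)]=\Ent(D)+\KL(D\|\mu).
\]
Let $\CE_{s,m}(D)$ be the least loss in $\Pred_{s,m}$, and let $\CE_S(D)$ be the least loss of a model of size at most $S$ and any precision. The \emph{regret} of $\mu$ against size $S$ is $r_S(\mu)=L(\mu)-\CE_S(D)$.

Given $0\leq a<n$, we split $x=yz$ into a \emph{prompt} $y$ of length $a$ and a \emph{completion} $z$. We write $\mu_y$ for the distribution of $z$ given $y$ under $\mu$, and $\mu_y(T)$ for the probability that $T(yz)=1$ when $z\sim\mu_y$. The loss on completions is $L_a(\mu)=\Ex_{yz\sim D}[\log1/\mu_y(z)]$, so $L_0=L$. An expectation $\Ex_y$ is always over the first $a$ bits of a sample of $D$.

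\subsection{Information Theory}

See Cover and Thomas~\cite{CT06} for background. We write $\Delta$ for statistical distance and $h$ for binary entropy. The \emph{Bhattacharyya distance} is $B(\mu,\nu)=-\log\sum_x\sqrt{\mu(x)\nu(x)}$. Every distribution $W$ satisfies
\begin{equation}\label{bhat}
\tfrac12\KL(W\|\mu)+\tfrac12\KL(W\|\nu)\geq B(\mu,\nu),
\end{equation}
because the difference of the two sides is the divergence of $W$ from the distribution proportional to $\sqrt{\mu\nu}$. We also use the standard bounds
\begin{equation}\label{bhattv}
1-2^{-B(\mu,\nu)}\leq\Delta(\mu,\nu)\leq\sqrt{1-4^{-B(\mu,\nu)}}.
\end{equation}

\subsection{Cryptography}

Two families of distributions are \emph{indistinguishable} if every polynomial-size test accepts them with probabilities that differ negligibly. A \emph{pseudorandom generator} is a length-increasing function, computable in time polynomial in its output length, whose output on a uniform seed is indistinguishable from uniform.

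Let $X\sim D$. Bits $Y_1,\dots,Y_n$, jointly distributed with $X$, \emph{witness $(t,\epsilon)$-next-bit pseudoentropy $k$}~\cite{HRV13,VZ12} if $\sum_i\Ent(Y_i\mid X_{<i})\geq k$ and every circuit $A$ of size $t$ has
\begin{equation}\label{nextbit}
\Big|\frac1n\sum_{i=1}^n\big(\Pr[A(i,X_{<i}X_i)=1]-\Pr[A(i,X_{<i}Y_i)=1]\big)\Big|\leq\epsilon.
\end{equation}
A family $D$ has \emph{next-bit pseudoentropy at least $k$} if, for all polynomials $t,p$ and all large $n$, there are witnesses to $(t,1/p)$-next-bit pseudoentropy $k-1/p$. The \emph{predictions} of a model $\omega$ are the bits $Y_i$ drawn with fresh randomness from its next-bit distribution on $X_{<i}$.

We use three results of Fortnow~\cite[Theorem 6.1, Corollaries C.3 and C.7]{For26}.
\begin{itemize}
\item[(F1)] The losses of a polynomial-size model on two indistinguishable distributions differ negligibly.
\item[(F2)] On the $N$-bit output of a pseudorandom generator, every polynomial-size model has loss at least $N-\negl(N)$.
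\item[(F3)] A family $D$ has next-bit pseudoentropy at least $k$ if and only if $\CE_S(D)\geq k-1/p$ for all polynomials $S,p$ and all large $n$.
\end{itemize}

\section{Pooling Models}
\label{poolsec}

When several models disagree, their geometric mean has total mass less than one, and normalizing it lowers the loss on every string. So disagreement outside the data can be turned into better prediction on the data. To collect this gain one bit at a time, we need to know how much mass lies beyond each prefix. Sampling tells us, provided we mix in a little of the arithmetic mean.

\begin{lemma}\label{poollem}
Let $\mu^1,\dots,\mu^N\in\Pred_{s,m}$, let $T_1,\dots,T_N$ be tests of size at most $s$, let $K$ be a positive integer, and let $\theta,\gamma\leq1/2$ be powers of two. Fix a prompt length $a$ and put
\[
F_y(z)=\prod_{j=1}^N\big(\mu^j_y(z)\,2^{-KT_j(yz)}\big)^{1/N},
\qquad
M_y(z)=\frac1N\sum_{j=1}^N\mu^j_y(z).
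\]
There is a model $W$ of size $(s/\theta)\cdot\poly(n,m,N,K,1/\gamma,\log1/\theta)$ such that for all $y$ and $z$,
\[
W_y(z)=2^{\pm\gamma}\,\frac{F_y(z)+\theta M_y(z)}{\sum_{z'}F_y(z')+\theta}.
\]
\end{lemma}

\begin{proof}
In this proof $\poly$ denotes a polynomial in the parameters listed in the lemma. Let $\beta=\gamma/(10n)$ and $w(yz)=\theta+F_y(z)/M_y(z)$. By the inequality of arithmetic and geometric means, $\theta\leq w\leq2$.

A circuit of size $s\cdot\poly$ computes an approximation $\tilde w=2^{\pm\beta}w$ with $O(\log(1/(\theta\beta)))$ binary digits. It evaluates the tests, computes each $\mu^j_y(z)$ exactly, and approximates the $N$-th root by binary search. Note that $\theta/2\leq\tilde w\leq4$.

For a partial completion $v$, let $V(y,v)$ be the sum of $F_y(z)+\theta M_y(z)$ over the completions $z$ that extend $v$. Writing $\mu^j_y(v)$ for the probability that the completion begins with $v$, we have
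\begin{equation}\label{lookahead}
V(y,v)=\frac1N\sum_{j=1}^N\mu^j_y(v)\;\Ex_{x\sim\mu^j}[\,w(x)\mid x\text{ extends }yv\,].
\end{equation}

We estimate each expectation by sampling. From $nm$ random bits, a circuit of size $s\cdot\poly$ extends $yv$ exactly according to $\mu^j$. Let $k=\lceil\log(256/(\theta\beta^2))\rceil$ and choose a random affine map $\rho:\mathbb F_2^k\to\mathbb F_2^{nm}$. Its $2^k$ values are uniform and pairwise independent. Use them to draw $2^k$ extensions, and average $\tilde w$ over these.

One sample has mean $E\geq\theta/2$ and variance at most $4E$. By Chebyshev's inequality, the average differs from $E$ by more than $\beta E/2$ with probability at most $16/(2^k\beta^2E)\leq1/8$. Take the median over $O(n+\log N)$ independent maps $\rho$. There are fewer than $N2^{n+1}$ pairs $(j,yv)$, so some fixed choice of the maps gives an estimate $2^{\pm\beta}E$ for every pair. We hardwire that choice.

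Substituting the estimates in~\eqref{lookahead} gives $\hat V(y,v)=2^{\pm2\beta}V(y,v)$ for all $y$ and $v$, in size $2^ks\cdot\poly$. On the prefix $yv$, let $W$ give the next bit $b$ probability $\hat V(y,vb)/(\hat V(y,v0)+\hat V(y,v1))$. This is $2^{\pm4\beta}V(y,vb)/V(y,v)$. By~\eqref{lookahead}, $V(y,vb)/V(y,v)\geq2^{-m}\theta/2$ for both values of $b$. Rounding to $m+O(\log(1/(\theta\beta)))$ bits therefore costs only another factor $2^{\pm\beta}$. On the first $a$ bits let $W$ be uniform.

The ratios telescope along $z$. Hence $W_y(z)=2^{\pm5n\beta}V(y,z)/V(y,\varnothing)$, where $\varnothing$ is the empty string, and $V(y,\varnothing)=\sum_{z'}F_y(z')+\theta$.
\end{proof}

\section{A Reference Model for Every Distribution}
\label{mainsec}

We begin with the general statement. One can think of $q_y$ below as the share of the data after prompt $y$ that $2^R$ look-ahead samples fail to reach. On that share, looking ahead saves $R$ bits. On the rest, a model pays its full divergence from $W$.

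\begin{theorem}\label{promptthm}
There is a constant $c$ with the following property. Let $D$ be any distribution on $\bits^n$, let $0\leq a<n$ and $1\leq R\leq nm$ be integers, let $0<\epsilon\leq1/2$, and put
\[
S=2^Rs\,(nm/\epsilon)^c.
\]
There are a model $W$ of size at most $S$ and numbers $q_y\in[0,1]$, for $y\in\bits^a$, such that:
\begin{enumerate}
\item Every $\mu\in\Pred_{s,m}$ satisfies
\[
\Ex_y\big[(1-q_y)\KL(W_y\|\mu_y)+q_yR\big]\;\leq\;L_a(\mu)-L_a(W)+\epsilon\;\leq\;r_S(\mu)+\epsilon.
\]
\item Every test $T$ of size at most $s$ satisfies $\Ex_y[(1-q_y)W_y(T)]\leq D(T)+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma$ be the largest power of two that is at most $\epsilon/(15nm)$, and set
\[
\eta=\gamma2^{-R},\qquad\theta=\gamma\eta,\qquad K=(n+1)/\gamma.
\]
We first find ideal distributions $P_y$ and then approximate them by a model.

\medskip\noindent\textbf{The ideal distributions.}
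An \emph{expert} is a pair $(\mu,T)$, where $\mu\in\Pred_{s,m}$ and $T$ is a test of size at most $s$. Its value on $yz$ is $e_y(z)=\mu_y(z)2^{-KT(yz)}$. There are finitely many experts. For a probability distribution $\pi$ on them, define
\[
F_y(z)=2^{\Ex_{e\sim\pi}[\log e_y(z)]},\qquad
Z_y=\sum_zF_y(z),\qquad
\Phi(\pi)=\Ex_{yz\sim D}\Big[\log\frac{Z_y+\eta}{F_y(z)}\Big].
\]
The function $\Phi$ is smooth on a compact simplex. Fix a minimizer $\pi$ and let $\Psi=\Phi(\pi)$. Since $F_y(z)\leq Z_y$, we have $\Psi\geq0$. Put
\[
P_y(z)=\frac{F_y(z)}{Z_y},\qquad q_y=\frac{\eta}{Z_y+\eta}.
\]

Take any expert $e=(\mu,T)$ and let $u(yz)=\log(e_y(z)/F_y(z))$. Moving a fraction $t$ of the weight of $\pi$ to $e$ replaces $F$ by $F2^{tu}$. The derivative of $\Phi$ at $t=0$ is nonnegative, which says
\begin{equation}\label{firstorder}
\Ex_{D}[u]\leq\Ex_y\big[(1-q_y)\,\Ex_{z\sim P_y}[u(yz)]\big].
\end{equation}
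From the definitions,
\begin{align*}
\Ex_D[u]&=\Psi-L_a(\mu)-K\,D(T)-\Ex_y[\log(Z_y+\eta)],\\
\Ex_{z\sim P_y}[u(yz)]&=-\KL(P_y\|\mu_y)-K\,P_y(T)-\log Z_y.
\end{align*}
To combine the terms involving $Z_y$, use $Z_y=(1-q_y)(Z_y+\eta)$ and $\eta=q_y(Z_y+\eta)$. These give
\begin{align*}
(1-q_y)\log Z_y-\log(Z_y+\eta)&=q_y\log(1/\eta)-h(q_y)\\
&=q_yR-\Big(q_y\log\frac{\gamma}{q_y}+(1-q_y)\log\frac1{1-q_y}\Big).
\end{align*}
By concavity of the logarithm, the expression in parentheses is at most $\log(1+\gamma)\leq2\gamma$. So~\eqref{firstorder} yields, for every $\mu$ and $T$,
\begin{multline}\label{ideal}
\Ex_y\big[(1-q_y)\KL(P_y\|\mu_y)+q_yR\big]+K\Big(\Ex_y[(1-q_y)P_y(T)]-D(T)\Big)\\
\leq L_a(\mu)-\Psi+2\gamma.
\end{multline}

\medskip\noindent\textbf{The model.}
Every $\log e_y(z)$ lies in $[-nm-K,0]$. Draw $N=O(n(nm+K)^2/\gamma^2)$ experts independently from $\pi$. By Hoeffding's inequality and a union bound over $\bits^n$, for some outcome their geometric mean is $2^{\pm\gamma}F_y(z)$ at every $yz$. Apply Lemma~\ref{poollem} to these experts, and let $M_y$ be the arithmetic mean defined there. We get a model $W$ of size $2^Rs\cdot\poly(nm/\epsilon)$ with $W_y(z)=2^{\pm3\gamma}Q_y(z)$, where
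\[
Q_y=\frac{F_y+\theta M_y}{Z_y+\theta}=(1-\lambda_y)P_y+\lambda_yM_y,
\qquad\lambda_y=\frac{\theta}{Z_y+\theta}.
\]
The weight $\lambda_y$ can be large, but only when $q_y$ is close to one:
\begin{equation}\label{lambda}
(1-q_y)\lambda_y=\frac{Z_y}{Z_y+\theta}\cdot\frac{\theta}{Z_y+\eta}\leq\frac\theta\eta=\gamma.
\end{equation}

\medskip\noindent\textbf{Part 1.}
Since $\theta\leq\eta$, we have $W_y(z)\geq2^{-3\gamma}F_y(z)/(Z_y+\eta)$, and so
\begin{equation}\label{lossW}
L_a(W)\leq\Psi+3\gamma.
\end{equation}
Next, $|W_y(z)-Q_y(z)|\leq3\gamma Q_y(z)$, and $\Ex_{Q_y}|\log(Q_y/\mu_y)|\leq\Ent(Q_y)+nm\leq2nm$. Therefore
\[
\KL(W_y\|\mu_y)\leq3\gamma+\sum_zW_y(z)\log\frac{Q_y(z)}{\mu_y(z)}\leq\KL(Q_y\|\mu_y)+9\gamma nm.
\]
By convexity, $\KL(Q_y\|\mu_y)\leq\KL(P_y\|\mu_y)+\lambda_ynm$. With~\eqref{lambda} this gives
\begin{equation}\label{klW}
(1-q_y)\KL(W_y\|\mu_y)\leq(1-q_y)\KL(P_y\|\mu_y)+10\gamma nm.
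\end{equation}
Take $T\equiv0$ in~\eqref{ideal} and apply~\eqref{lossW} and~\eqref{klW}. The errors total at most $15\gamma nm\leq\epsilon$, which proves the first inequality.

For the second, consider the model that follows $\mu$ for $a$ bits and $W$ afterward. It has size at most $S$ if $c$ is large enough, and its loss is $L(\mu)-L_a(\mu)+L_a(W)$. This loss is at least $\CE_S(D)$.

\medskip\noindent\textbf{Part 2.}
Take $\mu=U$ in~\eqref{ideal}. The first term is nonnegative and the right side is at most $n+1$, so $\Ex_y[(1-q_y)P_y(T)]\leq D(T)+\gamma$. Also $W_y(T)\leq P_y(T)+\lambda_y+3\gamma$. By~\eqref{lambda}, $\Ex_y[(1-q_y)W_y(T)]\leq D(T)+5\gamma$.
\end{proof}

Our main theorem is the case of the empty prompt.

\begin{theorem}\label{mainthm}
Let $D$ be any distribution on $\bits^n$, and let $R$, $\epsilon$ and $S=2^Rs(nm/\epsilon)^c$ be as in Theorem~\ref{promptthm}. There is a model $W$ of size at most $S$ such that:
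\begin{enumerate}
\item Every $\mu\in\Pred_{s,m}$ satisfies
\[
\min\{\KL(W\|\mu),R\}\leq\KL(D\|\mu)-\KL(D\|W)+\epsilon.
\]
\item Every test $T$ of size at most $s$ satisfies
\[
|W(T)-D(T)|\leq\frac{\CE_{s,m}(D)-\CE_S(D)}{R}+2\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{promptthm} with $a=0$, so there is a single number $q$. Part 1 follows because a weighted average of $\KL(W\|\mu)$ and $R$ is at least their minimum. Taking $\mu$ to be the best model in $\Pred_{s,m}$ shows $qR\leq\CE_{s,m}(D)-\CE_S(D)+\epsilon$. Finally $W(T)-D(T)\leq q+\epsilon$, and the same holds for the negation of $T$.
\end{proof}

Part 2 alone would be easy, since a long list of samples from $D$ fools all small tests. Its force comes from holding for the same $W$ as part 1. Apart from the polynomial overhead in $S$, its bound is the number of bits of loss saved per doubling of the model size.

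In the polynomial setting, the theorem covers every model within $O(\log n)$ bits of the next-bit pseudoentropy.

\begin{corollary}\label{logcor}
Let the family $D$ have next-bit pseudoentropy at least $k$. For all polynomials $s,p$ and every constant $b>0$ there is a polynomial-size model $W$ such that, for all large $n$, every model $\mu$ of size $s(n)$ with $L(\mu)\leq k(n)+b\log n$ satisfies
\[
\KL(W\|\mu)\leq L(\mu)-k(n)+1/p(n).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{mainthm} with $m=s$, $R=\lceil b\log n\rceil+2$ and $\epsilon=1/(2p)$. Then $W$ has polynomial size, so $L(W)\geq k-1/(2p)$ by (F3). Thus $\min\{\KL(W\|\mu),R\}\leq L(\mu)-k+1/p<R$.
\end{proof}

We can also compare two models directly, with or without prompts from the data.

\begin{corollary}\label{agreecor}
In the setting of Theorem~\ref{promptthm}, let $\mu,\nu\in\Pred_{s,m}$ have regret at most $r$ against size $S$. Then for every prompt length $a$,
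\[
\Ex_y\big[\min\{B(\mu_y,\nu_y),R\}\big]\leq r+\epsilon
\qquad\text{and}\qquad
\Ex_y\big[\Delta(\mu_y,\nu_y)^2\big]\leq(2\ln2)(r+\epsilon).
\]
\end{corollary}

\begin{proof}
Average part 1 of Theorem~\ref{promptthm} over $\mu$ and $\nu$ and use~\eqref{bhat}. The second bound follows from~\eqref{bhattv} and $1-4^{-B}\leq(2\ln2)\min\{B,1\}$.
\end{proof}

\section{Pseudoentropy Witnesses}
\label{witsec}

Fortnow's question needs a word of interpretation. Witnesses are defined only on prefixes that occur in the data, so they do not by themselves determine a distribution on strings. We take them to be the predictions of an efficient model, which is defined on all prefixes.

To dispense with the max-entropy bound we use a rounding lemma, similar to~\cite[Lemma C.5]{For26}.

\begin{lemma}\label{roundlem}
Let $\gamma=2^{-g}\leq1/4$. Given any distribution $\mu$ on $\bits^n$, form $\hat\mu$ by replacing each next-bit probability $p$ by $\hat p=\gamma\,(\lfloor(1-2\gamma)p/\gamma\rfloor+1)$. Then $\hat\mu$ has precision $g$, $L(\hat\mu)\leq L(\mu)+4n\gamma$, and $\Delta(\mu,\hat\mu)\leq2n\gamma$.
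\end{lemma}

\begin{proof}
The number $\hat p$ is a multiple of $\gamma$ with $(1-2\gamma)p<\hat p\leq(1-2\gamma)p+\gamma$. So $0<\hat p<1$ and $1-\hat p\geq(1-2\gamma)(1-p)$. Hence $\hat\mu(x)\geq(1-2\gamma)^n\mu(x)$ for all $x$, which gives both bounds.
\end{proof}

\begin{theorem}\label{witthm}
For every distribution $D$ on $\bits^n$, all $s,t$ and all $0<\epsilon\leq1/2$, there are $S=\poly(n,s,t,1/\epsilon)$ and a model $\omega$ of size at most $S$ such that:
\begin{enumerate}
\item The predictions of $\omega$ witness $(t,\epsilon)$-next-bit pseudoentropy $\CE_S(D)-\epsilon$.
\item If the next-bit probabilities of a distribution $\mu$ are rationals in $[0,1]$ computed by a circuit of size $s$, then
\[
\Delta(\mu,\omega)\leq\sqrt{(2\ln2)(r_S(\mu)+\epsilon)}+\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a power of two $\lambda\leq1/2$ with $1/\lambda=\poly(n/\epsilon)$ such that $g=2\log(1/\lambda)+3$ satisfies $3gn\lambda\leq\epsilon$. Let $\gamma=2^{-g}=\lambda^2/8$, so $4n\gamma\leq\epsilon/2$. For some $s'=\poly(n,s,g)$, every $\mu$ in part 2 has $\hat\mu\in\Pred_{s',g}$.

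A standard boosting argument, Lemma~\ref{boostlem} in the appendix, gives a model $\omega\in\Pred_{s'',g}$, with $s'\leq s''=\poly(n,s,t,1/\epsilon)$, such that $L(\omega)\leq\CE_{s',g}(D)$ and the predictions of $\omega$ witness $(t,\epsilon)$-next-bit pseudoentropy $L(\omega)-\epsilon$. Let $S$ be the size in Theorem~\ref{promptthm} for the class $\Pred_{s'',g}$, with $R=1$ and error $\epsilon/2$. Part 1 holds since $L(\omega)\geq\CE_S(D)$.

For part 2, we have $L(\omega)\leq L(\hat\mu)\leq L(\mu)+\epsilon/2$. So both $\omega$ and $\hat\mu$ have regret at most $r_S(\mu)+\epsilon/2$. Corollary~\ref{agreecor} with $a=0$ gives $\Delta(\hat\mu,\omega)^2\leq(2\ln2)(r_S(\mu)+\epsilon)$, and Lemma~\ref{roundlem} gives $\Delta(\mu,\hat\mu)\leq\epsilon$.
\end{proof}

So far the reference model has depended on the size bound. The next theorem says when one reference serves all polynomial sizes, as the uniform distribution does for a generator.

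\begin{theorem}\label{equivthm}
Let $D$ be any family of distributions and $\nu$ a polynomial-size model. The following are equivalent, where $\mu$ ranges over polynomial-size models.
\begin{enumerate}
\item Every $\mu$ has $\KL(D\|\mu)\geq\KL(D\|\nu)-\negl(n)$.
\item $D$ and $\nu$ are indistinguishable.
\item Every $\mu$ has $\KL(D\|\mu)=\KL(D\|\nu)+\KL(\nu\|\mu)\pm\negl(n)$.
\item Every $\mu$ with $\KL(D\|\mu)\leq\KL(D\|\nu)$ has $\KL(\nu\|\mu)\leq\negl(n)$.
\item The predictions of $\nu$ satisfy~\eqref{nextbit} with negligible error for every polynomial-size $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Fix a polynomial-size test $T$ and a polynomial $p\geq2$. Apply Theorem~\ref{mainthm} with $R=3$, $\epsilon=1/p$, and $s=m$ a polynomial that bounds the sizes of $\nu$ and $T$. By (1), $r_S(\nu)$ is negligible. For large $n$ we get $\KL(W\|\nu)\leq2/p$ and $|W(T)-D(T)|\leq3/p$. Pinsker's inequality gives $|\nu(T)-D(T)|=O(p^{-1/2})$, and $p$ was arbitrary.

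$(2)\Rightarrow(3)\Rightarrow(4)$. This is Fortnow's argument. By (F1), $L(\mu)=\Ent(\nu)+\KL(\nu\|\mu)\pm\negl(n)$ and $L(\nu)=\Ent(\nu)\pm\negl(n)$. Subtracting gives (3), and (4) follows.

$(4)\Rightarrow(1)$. Suppose $L(\mu)\leq L(\nu)-1/p$ for a polynomial $p$ and infinitely many $n$. For these $n$, pick $x_0$ with $\nu(x_0)\leq2^{-n}$. Let $\mu'$ output $x_0$ with probability $1/(4p)$ and a sample of $\mu$ otherwise. This distribution is computable and has polynomially-bounded max-entropy, so we can round it to a model with negligible error. Then $L(\mu')\leq L(\mu)+1/(2p)+\negl(n)\leq L(\nu)$ for large such $n$, while $\Delta(\mu',\nu)\geq1/(4p)-\negl(n)$. Take $\mu'=\nu$ at all other lengths. By Pinsker's inequality, $\mu'$ violates (4).

$(2)\Leftrightarrow(5)$. Both $X_{<i}X_i$ and $X_{<i}Y_i$ are efficient randomized functions of $X$, and they would have the same distribution if $X$ were drawn from $\nu$. So (2) implies (5). Conversely, given a test $T$, let $A(i,v)$ extend $v$ to $n$ bits using $\nu$ and apply $T$. The sum in~\eqref{nextbit} telescopes to $D(T)-\nu(T)$, and we can fix the coins of $A$.
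\end{proof}

With $\nu=U$, the implication $(2)\Rightarrow(4)$ is Fortnow's theorem~\cite[Theorem 6.3]{For26}. The reverse implication shows that its conclusion holds only for pseudorandom data. The implication $(5)\Rightarrow(3)$ complements Theorem~\ref{witthm}: if an efficient model gives witnesses against all polynomial sizes, then the divergence of that model from any other efficient model is the excess loss of the other.

\section{The Limits of Agreement}
\label{limitsec}

\subsection{Good Models Can Disagree}

\begin{theorem}\label{counterthm}
Let $G:\bits^\ell\to\bits^N$ be a pseudorandom generator with $\ell\leq N/4$. Let $n=N+\ell+1$ and let $D$ be the distribution of $(G(u),u,0)$ for uniform $u$. In each of the following cases there are models $\mu^0,\mu^1$ as described with $B(\mu^0,\mu^1)\geq N-\ell-1$.
\begin{enumerate}
\item Given polynomials $s$ and $m$, both have loss at most $\CE_{s,m}(D)+\negl(n)$ and size $s+O(m)+\poly(n)$, where the last polynomial depends only on $G$.
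\item Both have fixed polynomial size and loss at most $N+\ell+\negl(n)$, while $D$ has next-bit pseudoentropy at least $N$.
\end{enumerate}
In both cases $\Delta(\mu^0,\mu^1)\geq1-2^{\ell+1-N}$, and every distribution $W$ has $\KL(W\|\mu^j)\geq N-\ell-1$ for some $j$.
\end{theorem}

\begin{proof}
Given a polynomial-size model $\mu$ and $j\in\bits$, define $\mu^j$ as follows. It outputs a uniform $y\in\bits^N$, and then follows $\mu$ for $\ell$ bits to produce $u$. If $G(u)=y$, its last bit is $0$ with probability $1-2^{-2n}$. Otherwise its last bit is $j$ with probability $1-2^{-2n}$.

The two models agree on the distribution of $(y,u)$, and $y$ is in the range of $G$ with probability at most $2^{\ell-N}$. So
\[
\sum_x\sqrt{\mu^0(x)\mu^1(x)}\leq2^{\ell-N}+2^{1-n}\leq2^{\ell+1-N}.
\]
This bounds $B$, and the last sentence of the theorem follows from~\eqref{bhat} and~\eqref{bhattv}.

On the first $N$ bits, $\mu^j$ has loss $N$, and by (F2) every polynomial-size model has loss at least $N-\negl(n)$ there. On the next $\ell$ bits $\mu^j$ has the same loss as $\mu$, and on the last bit its loss is negligible. For part 1 take $\mu$ to be the best model in $\Pred_{s,m}$. For part 2 take $\mu=U$ and use (F3).
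\end{proof}

Such generators exist if one-way functions do~\cite{HILL99}. Part 1 then shows that doing as well as the best model of a fixed size does not pin a model down, even for sampleable data.

Now suppose some length-doubling generator on $\ell$-bit seeds fools circuits of size $2^{\Omega(\ell)}$ with error $2^{-\Omega(\ell)}$. Iterating it gives a generator with $N$ output bits for any seed length $\ell=\omega(\log N)$. Part 2 then shows that $b\log n$ in Corollary~\ref{logcor} cannot be replaced by any function in $\omega(\log n)$. Just past the logarithmic range, the divergence can jump to $\Omega(n)$.

\subsection{The Cost of Looking Ahead}

The factor $2^R$ in our size bound comes from an exhaustive search. It can be improved precisely to the extent that exhaustive search can.

\begin{theorem}\label{satthm}
For every $\sigma\in[0,1]$ the following are equivalent.
\begin{enumerate}
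\item For all $k\leq\ell$, satisfiability of circuits with $k$ inputs and $\ell$-bit descriptions can be decided by a circuit of size $2^{\sigma k}\poly(\ell)$.
\item For some constant $c$, Theorem~\ref{promptthm} holds with $S=2^{\sigma R}(snm/\epsilon)^c$.
\end{enumerate}
In particular, Theorem~\ref{promptthm} holds with polynomial $S$ for all $R\leq nm$ if and only if $\NP\subseteq\Ppoly$.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. The only step of our construction that exceeds size $\poly(snm/\epsilon)$ is in Lemma~\ref{poollem}, where we sum $\tilde w$ over $2^k$ extensions, with $k=R+O(\log(nm/\epsilon))$. Fix the prefix, the index $j$ and the map $\rho$. Each binary digit of $\tilde w$ is then a circuit in the $k$ input bits of $\rho$, and its description can be computed from the prefix in size $\poly(snm/\epsilon)$. The sum is a positive linear combination of the numbers of satisfying assignments of these circuits.

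We use approximate counting by hashing~\cite{Sto83,CMV13}. With a satisfiability oracle, it estimates the number of satisfying assignments of a circuit within a factor $2^{\pm\beta}$, with failure probability $\delta$, in randomized time polynomial in the circuit size, $1/\beta$ and $\log1/\delta$. Its queries only add parity constraints, fix variables and exclude listed assignments, so they are circuits with at most $k$ inputs. Make $\delta$ exponentially small, fix coins that work for all prefixes, and answer the queries using (1).

This takes size $2^{\sigma R}\poly(snm/\epsilon)$. In Lemma~\ref{poollem} we now have $\hat V=2^{\pm3\beta}V$, and the final error $2^{\pm7n\beta}$ is still within $2^{\pm\gamma}$. The rest of the proof is unchanged.

\medskip
$(2)\Rightarrow(1)$. Let $I$ be any nonempty set of $\ell$-bit descriptions $y$ of $k$-input circuits, each with exactly one satisfying assignment $u_y$. Let $D$ be the distribution of $(y,u_y,0)$ for $y$ uniform in $I$. Set $a=\ell$, $R=k$, $m=2k+2$ and $\epsilon=1/2$.

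On prompt $y$, the model $\mu^j$ outputs a uniform $u\in\bits^k$. With probability $1-2^{-m}$, its last bit is $0$ if $u$ satisfies $y$ and $j$ if not. These models have size $s=\poly(\ell)$, and $L_a(\mu^j)\leq k+1/2$. For $y\in I$,
\[
\sum_z\sqrt{\mu^0_y(z)\mu^1_y(z)}\leq2^{-k}+2^{1-m/2}=2^{1-k}.
\]
Average part 1 of Theorem~\ref{promptthm} over $j\in\bits$ and use~\eqref{bhat}. The left side is at least $k-1$, whatever the $q_y$ are. Hence $L_a(W)\leq2$, for a model $W$ of size $2^{\sigma k}\poly(\ell)$.

By Jensen's inequality, $\Ex_y[W_y(u_y0)]\geq1/4$. So sampling from $W$ with suitably fixed coins finds $u_y$ for at least a quarter of $I$. Start with $I$ the set of all uniquely satisfiable instances, remove those solved, and repeat. After $3\ell$ rounds none remain. Running all the resulting circuits and checking their answers, we find the assignment of every uniquely satisfiable instance in size $2^{\sigma k}\poly(\ell)$.

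Valiant and Vazirani~\cite{VV86} show that adding random parity constraints to a satisfiable circuit leaves exactly one satisfying assignment with probability $\Omega(1/k)$. The new circuit has the same $k$ inputs and a description of length $\poly(\ell)$. Make $O(k\ell)$ independent attempts, and accept if any of them produces an assignment that satisfies the original circuit. The error probability is below $2^{-\ell}$, so some fixed choice of coins works for all instances.
\end{proof}

\section{Conclusions}

The loss of a model is measured only on the data, yet it constrains the whole distribution that the model generates. If two models differ on strings that the data never produces, a larger model can find the difference by sampling and move that probability elsewhere. So a model that cannot be much improved has little freedom left.

Fortnow observed this rigidity for pseudorandom data. Theorem~\ref{mainthm} shows that it holds for all data, with no loss in the constant, up to logarithmic regret. Theorems~\ref{counterthm} and~\ref{satthm} show that the hardness of search is what stops it there.

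\section{Future Work}

\subsection{The polynomial overhead}

We have not optimized the factor $(nm/\epsilon)^c$. Theorem~\ref{counterthm} shows that some room to grow is needed, but not how much. Does small regret against models a constant factor larger already force agreement?

\subsection{The exponent without prompts}

The lower bound in Theorem~\ref{satthm} uses prompts to hand hard instances to the model. Without prompts, we show only that the logarithmic range is optimal, under a cryptographic assumption. Is the best exponent in Theorem~\ref{mainthm} determined by an average-case satisfiability problem?

\appendix

\section{Building a Witness}

The following argument is of a standard kind; compare~\cite{VZ12,GHK23,HV25}. We include it to get the form used in Theorem~\ref{witthm}.

\begin{lemma}\label{boostlem}
Let $\lambda\leq1/2$ be a power of two and $g=2\log(1/\lambda)+3$. For all $D$, $s'$ and $t$ there is a model $\omega$ of precision $g$ and size $s'+\poly(n,t,1/\lambda)$, with $L(\omega)\leq\CE_{s',g}(D)$, whose predictions witness $(t,2\lambda)$-next-bit pseudoentropy $L(\omega)-3gn\lambda$.
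\end{lemma}

\begin{proof}
Let $\gamma=2^{-g}=\lambda^2/8$. Start with $\omega$ the best model in $\Pred_{s',g}$, which has loss at most $n$. Write $p(v)$ for the current probability of a $1$ after the prefix $v$. Consider the following functions $\alpha$ from prefixes to $[-1,1]$:
\begin{enumerate}
\item $\alpha(v)=\pm(A(i,v1)-A(i,v0))$, where $i=|v|+1$ and $A$ is a circuit of size $t$;
\item $\alpha(v)=\frac1g\log\frac{1-p(v)}{p(v)}$, rounded toward zero to a multiple of $\gamma$.
\end{enumerate}
Suppose one of them satisfies
\begin{equation}\label{violate}
\sum_{i=1}^n\Ex\big[\alpha(X_{<i})(X_i-p(X_{<i}))\big]>2n\lambda.
\end{equation}
Replace $p$ by $p+\lambda\alpha p(1-p)$. This multiplies the probability of the bit $b$ by $1+\lambda\alpha(b-p)$. Since $\ln(1+\xi)\geq\xi-\xi^2$ for $|\xi|\leq1/2$, the loss falls by at least $2n\lambda^2-n\lambda^2=n\lambda^2$. Now round using Lemma~\ref{roundlem}, which raises the loss by at most $4n\gamma=n\lambda^2/2$.

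The loss is nonnegative, so after at most $2/\lambda^2$ such steps no $\alpha$ satisfies~\eqref{violate}. Each step uses one copy of the previous circuit and adds $\poly(n,t,1/\lambda)$ gates.

Let $Y_i$ be the predictions of the final model. For $\alpha$ of the first kind, the left side of~\eqref{violate} is plus or minus the sum in~\eqref{nextbit}, so~\eqref{nextbit} holds with error $2\lambda$. For $\alpha$ of the second kind, the failure of~\eqref{violate} gives
\begin{align*}
L(\omega)-\sum_i\Ent(Y_i\mid X_{<i})
&=\sum_i\Ex\Big[(X_i-p(X_{<i}))\log\frac{1-p(X_{<i})}{p(X_{<i})}\Big]\\
&\leq g(2n\lambda+n\gamma)\leq3gn\lambda.\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{HILL99}

\bibitem[ABL+26]{ABL26}
G.~Arnon, A.~Bogdanov, P.~Lou, G.~Malavolta, A.~Rosen, and L.~Taschin.
Limitations on autoregressive token generation via sequential sampling.
arXiv:2610.14615, 2026.

\bibitem[Adl78]{Adl78}
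L.~Adleman.
Two theorems on random polynomial time.
In \emph{FOCS}, 1978.

\bibitem[AGK22]{AGK22}
D.~Alvarez-Melis, V.~Garg, and A.~T. Kalai.
Why GANs are overkill for NLP.
arXiv:2205.09838, 2022.

\bibitem[BCK+20]{BCK20}
M.~Braverman, X.~Chen, S.~Kakade, K.~Narasimhan, C.~Zhang, and Y.~Zhang.
Calibration, entropy rates, and memory in language models.
In \emph{ICML}, 2020. arXiv:1906.05664.

\bibitem[BNB21]{BNB21}
Y.~Bansal, P.~Nakkiran, and B.~Barak.
Revisiting model stitching to compare neural representations.
In \emph{NeurIPS}, 2021.

\bibitem[CLK+26]{CLK26}
R.~S.~M. Chan, T.~Liu, S.~Kiegeland, C.~Pasti, J.~Hoover Vigly, T.~J. O'Donnell, R.~Cotterell, and T.~Vieira.
Ensembling language models with sequential Monte Carlo.
arXiv:2603.05432, 2026.

\bibitem[CM03]{CM03}
I.~Csisz\'ar and F.~Mat\'u\v{s}.
Information projections revisited.
\emph{IEEE Transactions on Information Theory}, 49(6), 2003.

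\bibitem[CMV13]{CMV13}
S.~Chakraborty, K.~Meel, and M.~Vardi.
A scalable approximate model counter.
In \emph{CP}, 2013.

\bibitem[CT06]{CT06}
T.~Cover and J.~Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem[CV25]{CV25}
X.~Cao and S.~Vempala.
Provable long-range benefits of next-token prediction.
arXiv:2512.07818, 2025.

\bibitem[DPS07]{DPS07}
M.~Dud\'ik, S.~Phillips, and R.~Schapire.
Maximum entropy density estimation with generalized regularization and an application to species distribution modeling.
\emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[EGH+26]{EGH26}
E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~Sengupta, and J.~Sorrell.
Model agreement via anchoring.
arXiv:2602.23360, 2026.

\bibitem[For26]{For26}
L.~Fortnow.
How does machine learning manage complexity?
arXiv preprint, 2026.

\bibitem[FQJ+26]{FQJ26}
M.~Finzi, S.~Qiu, Y.~Jiang, P.~Izmailov, J.~Z. Kolter, and A.~G. Wilson.
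From entropy to epiplexity: Rethinking information for computationally bounded intelligence.
arXiv:2601.03220, 2026.

\bibitem[GHK+23]{GHK23}
P.~Gopalan, L.~Hu, M.~Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability.
In \emph{ITCS}, 2023.

\bibitem[Hes98]{Hes98}
T.~Heskes.
Selecting weighting factors in logarithmic opinion pools.
In \emph{Advances in Neural Information Processing Systems 10}, 1998.

\bibitem[HILL99]{HILL99}
J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby.
A pseudorandom generator from any one-way function.
\emph{SIAM Journal on Computing}, 28(4), 1999.

\bibitem[HRV13]{HRV13}
I.~Haitner, O.~Reingold, and S.~Vadhan.
Efficiency improvements in constructing pseudorandom generators from one-way functions.
\emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem[HV25]{HV25}
L.~Hu and S.~Vadhan.
Generalized and unified equivalences between hardness and pseudoentropy.
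arXiv:2507.05972, 2025.

\bibitem[LJL+21]{LJL21}
C.-C. Lin, A.~Jaech, X.~Li, M.~Gormley, and J.~Eisner.
Limitations of autoregressive models and their alternatives.
In \emph{NAACL}, 2021.

\bibitem[LY94]{LY94}
R.~Lipton and N.~Young.
Simple strategies for large zero-sum games with applications to complexity theory.
In \emph{STOC}, 1994.

\bibitem[MMP26]{MMP26}
N.~Mazor, A.~Morgan, and R.~Pass.
Language modeling is monotone compression.
arXiv:2610.11031, 2026.

\bibitem[Sto83]{Sto83}
L.~Stockmeyer.
The complexity of approximate counting.
In \emph{STOC}, 1983.

\bibitem[VV86]{VV86}
L.~Valiant and V.~Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47, 1986.

\bibitem[VZ12]{VZ12}
S.~Vadhan and C.~J. Zheng.
Characterizing pseudoentropy and simplifying pseudorandom generator constructions.
In \emph{STOC}, 2012.

\end{thebibliography}

\end{document}
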